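# THE CORRECTED 2-RAY METHOD: HOW MANY INTEGER LABELS ARE NEEDED TO APPROXIMATE A FIXED POINT OF A SMOOTH MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix $n\ge2$. Let $f:[-1,1]^n\to R^n$ satisfy the boundary condition of Yamamoto's 2-ray method and have a known bound on its Hölder norm of order $r$. We determine how many integer labels a deterministic algorithm must evaluate, in the worst case, to find $x$ with $\|x-f(x)\|_\infty\le\varepsilon$. The order is $\varepsilon^{-(n-1)/r}$ for $r\le2$, $\varepsilon^{-(n-1)/2}$ for $2\le r<2n/(n-1)$, and $\varepsilon^{-n/r}$ for $r>2n/(n-1)$. At $r=2n/(n-1)$ our bounds differ by a power of a logarithm. For $r>1$ the upper bounds extend, with the loss of at most one logarithm, to Rothe's condition on a known compact convex set.

**Key Words:** integer labelling, variable dimension algorithms, query complexity, Rothe's fixed point theorem

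## 1. INTRODUCTION

Simplicial fixed point algorithms use either vector labels, which record $x-f(x)$, or integer labels, which record one of $n+1$ symbols. On a triangulation of mesh $\delta$, vector labels give an error $O(\delta^2)$ for mappings with Lipschitz derivatives, while the classical estimate for integer labels is $O(\delta)$ (see Todd [13]). Among the variable dimension algorithms initiated by van der Laan and Talman [11] is the 2-ray method with integer labelling of Yamamoto [14]. His main theorem [14, Theorem 4.3] says that, under a boundary condition, the method reaches a completely labelled simplex. For Lipschitz mappings this yields accuracy $\varepsilon$ from $O(\varepsilon^{-n})$ labels.

The work of Hirsch, Papadimitriou and Vavasis [8], Chen and Deng [2] and Deng, Qi, Saberi and Zhang [5] shows that the optimal order for Lipschitz mappings is $\varepsilon^{-(n-1)}$. Much faster algorithms exist under contraction or monotonicity assumptions [3, 9]. Smoothness can be exploited when function values are available; see [15] for the related problem of stationary points. For integer labels and general smooth mappings, we know of no earlier bound better than $O(\varepsilon^{-(n-1)})$.

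The purpose of this paper is to improve this bound for every order of smoothness $r>1$, keeping the boundary condition and the labelling function of [14], and to show that the new exponents are optimal. Let $N(\varepsilon)$ be the worst-case number of labels needed by the best deterministic algorithm when a bound $M$ on the Hölder norm of order $r$ is known. Put $r^*=2n/(n-1)$. Our main result, Theorem 7.5, is

$$
N(\varepsilon)\asymp
\begin{cases}
\varepsilon^{-(n-1)/r} & \text{if } 0<r\le 2,\\
\varepsilon^{-(n-1)/2} & \text{if } 2\le r<r^*,\\
\varepsilon^{-n/r} & \text{if } r>r^*.
\end{cases}\tag{1.1}
$$

At $r=r^*$ we obtain the exponent but leave a gap of $\log^n(1/\varepsilon)$. The range $r\le1$ is essentially known. For $r=2$ the new count is the square root of the previous one. Up to $r=2$, integer labels are as efficient in order as exact values of $f$, and beyond $r=2$ they are not. Additional smoothness brings no gain in the exponent between $2$ and $r^*$, and then helps again. Only evaluations of the labelling function are counted; pivots and exact real arithmetic are free.

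Several ideas are borrowed. The parity lemma is Kuhn's [10]. Subdividing the cube according to boundary counts, and hiding a growing path from an algorithm, come from [2, 8]. Solving a surrogate problem and testing its solution is used for equilibria by Goldberg and Roth [6]. Cutting an ellipsoid by binary feedback unless it is already narrow is the device of Cohen, Lobel and Paes Leme [4], and learning cell by cell from such feedback appears in [12]. We add a test that works with the single label $L(x)$ and no adjustable threshold, a count of cells containing zeros that removes the logarithmic cost of the ellipsoids, and a multiscale family of thin tubes that gives the last two lower bounds in (1.1).

Section 2 introduces approximately valid labels. Section 3 shows how to predict and test them. Section 4 gives the two algorithms, and Section 5 an example. Section 6 treats compact convex sets. Section 7 proves the lower bounds and the main theorem.

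We use the following notation.

- $I(k)=\{1,\dots,k\}$ and $C^n=[-1,1]^n$, with $n\ge2$.
- $\|x\|$ is the maximum norm, $|x|$ the Euclidean norm, and bd $X$ the boundary of $X$.
- $m$ is the integer with $m<r\le m+1$.
- $\|g\|_r$ is the least common bound on the partial derivatives of orders $0,\dots,m$ of the components of $g$ and on the $(r-m)$-Hölder constants of those of order $m$.
- A *dyadic cube* is obtained from $C^n$ by repeated division into $2^n$ equal cubes.
- Constants, including those in $O$, $\Omega$ and $\asymp$, depend only on $n$, $r$ and $M$.

## 2. THE LABELLING FUNCTION AND VALID LABELS

For $f:C^n\to R^n$ write $g(x)=x-f(x)$. The boundary condition of [14] reads as follows.

**Condition 2.1.** For each $j\in I(n)$, $g_j(x)\le0$ if $x_j=-1$, and $g_j(x)\ge0$ if $x_j=1$.

For $r,M>0$ let $\mathcal F(r,M)$ be the class of mappings that satisfy Condition 2.1 and $\|g\|_r\le M$. The labelling function of [14] is

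$$L(x)=\min\big(\{j\in I(n): g_j(x)\ge0,\ x_j\ne-1\}\cup\{n+1\}\big).$$

An algorithm knows $n,r,M,\varepsilon$ and evaluates $L$ at adaptively chosen points of $C^n$. It must return $x$ with $\|g(x)\|\le\varepsilon$. Thus $N(\varepsilon)$ is the least number of evaluations with which a deterministic algorithm does so for every $f\in\mathcal F(r,M)$.

**Definition 2.2.** A label $\ell\in I(n+1)$ is *proper* at $x$ if $x_i\ne1$ for all $i<\ell$ and, when $\ell\le n$, $x_\ell\neq-1$. It is *$\lambda$-valid* at $x$ if $g_i(x)\le\lambda$ for all $i<\ell$ and, when $\ell\le n$, $g_\ell(x)\ge-\lambda$.

By Condition 2.1, $L(x)$ is proper and $0$-valid at $x$. Let $T$ be Kuhn's triangulation of $C^n$ with grid size $\delta\le1$, a power of 2. An $n$-simplex is *complete* if its vertices carry all $n+1$ labels.

**Lemma 2.3.** Let $f\in\mathcal F(r,M)$. If the labels of a complete simplex of $T$ are $\lambda$-valid, then $\|g\|\le\lambda+O(\delta^{\min(r,1)})$ on it.

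*Proof.* We have $g_j\ge-\lambda$ at the vertex labelled $j$, and $g_j\le\lambda$ at the vertex labelled $n+1$. Over the simplex, $g_j$ varies by $O(\delta^{\min(r,1)})$. Q.E.D.

The next lemma collects known facts [10, 14].

**Lemma 2.4.** Let the vertices of $T$ carry arbitrary proper labels.

(a) The 2-ray method, with all $\gamma_k=1$, reaches a complete simplex.

(b) The number of complete simplices in a dyadic cube $S$ of side at least $\delta$ has the same parity as the number of $(n-1)$-simplices in bd $S$ with label set $I(n)$.

(c) For $S=C^n$ this number is odd.

*Proof.* At a vertex with label $\ell$, let $G_i$ be $-1$, $1$ or $0$ according as $i<\ell$, $i=\ell$ or $i>\ell$. The piecewise linear extension of $G$ satisfies Condition 2.1 and induces the given labels. Theorem 4.3 of [14] asserts (a) for labels induced by any continuous mapping satisfying that condition.

A complete simplex has one facet with label set $I(n)$, and any other $n$-simplex has none or two. This gives (b). By properness, such a facet in bd $C^n$ lies in the face $x_n=1$. The labels on that face are proper in dimension $n-1$, so (c) follows by induction from dimension zero. Q.E.D.

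Parts (b) and (c) give the *subdivision procedure* [2, 5]. Start with $C^n$. Divide the current cube into $2^n$ cubes, read the labels on their facets, and keep a cube of odd parity. Stop at a prescribed side $h\ge\delta$ and search the last cube for a complete simplex. With $h=\delta$ this reads $O(\delta^{1-n})$ labels. Hence

$$N(\varepsilon)=O(\varepsilon^{-(n-1)/r})\quad\text{for } r\le1.\tag{2.1}$$

## 3. PREDICTION OF LABELS

In this section and the next, $r>1$ and $f\in\mathcal F(r,M)$. By Taylor's theorem there is a constant $c_0>0$ such that, on any cube of side $t$ in $C^n$, each $g_j$ is within $c_0t^r$ of a polynomial of degree at most $m$. Fix a power of two $h\le1/2$ and put $\eta=2c_0h^r$.

A *panel* $F$ is a dyadic cube of side $2^Kh$, $K\ge0$, or a facet of such a cube. Its dimension is denoted by $d$. It splits into $2^{Kd}$ *cells* of side $h$. Labels carry no information on scale, but the following lemma lets us deduce that $g_j$ is small from many changes of sign.

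**Lemma 3.1.** There is a constant $c_1$ with the following property. Let $S$ be a dyadic subcube of $F$ of side $2^kh$. If more than $c_12^{k(d-1/m)}$ cells of $S$ contain a zero of $g_j$, then $|g_j|\le2^{k(r+1)}\eta$ on $S$.

*Proof.* Take $p$ of degree at most $m$ with $|p-g_j|\le e:=2^{kr}\eta/2$ on $S$, and let $b=\max_S|p|$. If $b\le2^ke$, the conclusion holds.

Suppose $b>2^ke$. By the equivalence of norms on polynomials, $p$ varies by $O(2^{-k}b)$ over a cell. Hence $|p|=O(2^{-k}b)$ on the union $Z$ of the cells containing a zero of $g_j$. The Remez-type inequality of Brudnyi and Ganzburg [1] states that, for a subset $Z$ of positive measure of a convex body $S\subset R^d$,

$$\max_S|p|\le(4d\operatorname{vol}S/\operatorname{vol}Z)^m\sup_Z|p|.$$

Thus $\operatorname{vol}Z/\operatorname{vol}S=O(2^{-k/m})$. This contradicts the hypothesis if $c_1$ is large. Q.E.D.

For a cell $Q$, let $\Pi$ be the space of polynomials of degree at most $m$ on $Q$, with the supremum norm, and let $\nu=\dim\Pi\ge2$. Call $p\in\Pi$ a *$j$-target* if $|p-g_j|\le\eta$ on $Q$. The $j$-targets contain a ball of radius $\eta/2$. Identifying $Q$ with $[0,1]^d$, fix an ellipsoid $E^0$ containing the unit ball of $\Pi$.

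Each cell carries $n$ *predictors* $q_1,\dots,q_n\in\Pi$. A predictor starts in phase 0, where $q_j\equiv0$. In phase 1, $q_j\equiv-2\eta$. In phase 2, $q_j$ is the centre of an ellipsoid $E_j$, and we put

$$w_j(x)=\max\{|p(x)-q_j(x)|:p\in E_j\}.$$

When the $j$-th predictor of $Q$ enters phase 2, we consider the dyadic subcubes of $F$ containing $Q$. Let $k(Q)$ be the least $k\in\{0,\dots,K\}$ such that the one of side $2^kh$ has more than $c_12^{k(d-1/m)}$ cells, $Q$ included, whose $j$-th predictor is in phase 2. If there is no such $k$, let $k(Q)=\infty$. We set

$$E_j=(U+\eta)E^0,\qquad U=\begin{cases}2^{k(Q)(r+1)}\eta&\text{if }k(Q)<\infty,\\ M&\text{otherwise.}\end{cases}\tag{3.1}$$

We use the shallow cut lemma [7, Section 3.3] in the following form. Let $E\subset R^\nu$ be an ellipsoid with centre $q$, let $a$ be a nonzero linear functional, and let $w=\max_{p\in E}a(p-q)$. Then $\{p\in E:a(p-q)\le w/(2\nu)\}$ lies in an explicitly given ellipsoid of volume at most $\theta\operatorname{vol}E$, where $\theta<1$ depends only on $\nu$. To *cut* $E$ is to replace it by this ellipsoid.

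**Definition 3.2.** A label $\ell$ is *admissible* at $x\in Q$ if

(i) for each $i<\ell$, either $q_i(x)\le-\eta$ or $x_i=-1$; and

(ii) when $\ell\le n$, either $q_\ell(x)\ge-\eta$ or $x_\ell=1$.

The *predicted label* at $x$ is the least $j$ such that either $x_j=1$, or $x_j\ne-1$ and $q_j(x)\ge-\eta$. It is $n+1$ if there is no such $j$.

The predicted label is proper and admissible.

**The test of an admissible label $\ell$ at $x\in Q$**

*Step 1.* Evaluate $L(x)$. If $L(x)=\ell$, the label passes.

*Step 2.* If $i=L(x)<\ell$, then $x_i\ne-1$, so $q_i(x)\le-\eta$ and $q_i$ is not in phase 0. If it is in phase 1, move it to phase 2. Otherwise cut $E_i$ with $a(p)=-p(x)$.

*Step 3.* If $L(x)>\ell$, then $x_\ell\ne1$, so $q_\ell(x)\ge-\eta$ and $q_\ell$ is not in phase 1. If it is in phase 0, move it to phase 1. If it is in phase 2 and $w_\ell(x)\ge4\nu\eta$, cut $E_\ell$ with $a(p)=p(x)$. Otherwise the label passes.

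A change of phase or a cut is called a *correction*. Every test ends in a pass or in one correction.

**Lemma 3.3.** Whenever $q_j$ is in phase 2, $Q$ contains a zero of $g_j$, and $E_j$ contains all $j$-targets. A label that passes is $(4\nu+2)\eta$-valid.

*Proof.* The predictor leaves phase 0 at a point where $g_j\le0$, and phase 1 at a point where $g_j\ge0$. So $Q$ contains a zero. By Lemma 3.1, the number $U$ in (3.1) bounds $|g_j|$ on $Q$. Hence the first ellipsoid contains all targets.

In Step 2, $g_i(x)\ge0$, so every $i$-target satisfies $p(x)\ge-\eta\ge q_i(x)$. In Step 3, $g_\ell(x)\le0$, so every $\ell$-target satisfies $p(x)\le\eta\le q_\ell(x)+2\eta$. When a cut is made there, $2\eta\le w_\ell(x)/(2\nu)$. Thus no cut loses a target.

A pass in Step 1 is $0$-valid. At a pass in Step 3 we have $g_i(x)\le0$ for $i<\ell$. For any $\ell$-target $p$ we also have

$$g_\ell(x)\ge p(x)-\eta\ge q_\ell(x)-w_\ell(x)-\eta\ge-(4\nu+2)\eta.$$

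Q.E.D.

**Lemma 3.4.** In any sequence of tests on the panel $F$, the number of corrections is

$$O\big(2^{Kd}+2^{K(d-1/m)}\log(1/h)\big).$$

*Proof.* Fix $j$. Each cell has at most two changes of phase. Its ellipsoid always contains a ball of radius $\eta/2$. By (3.1), it is therefore cut $O(1+k(Q))$ times if $k(Q)<\infty$, and $O(\log(1/h))$ times otherwise.

Let $0\le k\le K$ and consider a dyadic subcube of side $2^kh$. At most $c_12^{k(d-1/m)}$ of its cells enter phase 2 with $k(Q)>k$, as the definition of $k(Q)$ for the last such cell shows. In all of $F$ there are thus at most $c_12^{Kd}2^{-k/m}$ such cells. Summing over $k$, we find that the finite values $k(Q)$ add up to $O(2^{Kd})$. Taking $k=K$, we find that at most $c_12^{K(d-1/m)}$ cells have $k(Q)=\infty$. Q.E.D.

## 4. THE CORRECTED METHODS WITH INTEGER LABELLING

Let the grid size $\delta$ of $T$ be the largest power of two not exceeding $\min(h,\eta)$. Thus $\delta\asymp h^r$, and $T$ is much finer than the cells. Its vertices receive predicted labels, which cost no evaluations.

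**The corrected 2-ray method**

*Step 0 (initialization).* Take $C^n$ as the panel. Assign each vertex of $T$ to one cell containing it.

*Step 1 (pivoting).* Run the 2-ray method on the predicted labels, obtaining a complete simplex $\sigma$.

*Step 2 (testing).* Test the labels of the vertices of $\sigma$ in turn. At the first correction, return to Step 1.

*Step 3 (termination).* Return any point of $\sigma$.

**Theorem 4.1.** Let $r>1$ and $f\in\mathcal F(r,M)$. The corrected 2-ray method evaluates $O(h^{-n})$ labels and returns $x$ with $\|x-f(x)\|=O(h^r)$. Hence $N(\varepsilon)=O(\varepsilon^{-n/r})$.

*Proof.* Step 1 succeeds by Lemma 2.4(a). Lemma 3.4, with $d=n$ and $2^K=2/h$, allows $O(h^{-n})$ corrections. Every round uses at most $n+1$ labels, and every round but the last makes a correction. The error bound follows from Lemmas 3.3 and 2.3. Q.E.D.

The final simplex need not be complete for $L$ itself. Only the validity of its labels is used.

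Now let $1<r\le2$, so that the predictors are affine. For each $\ell$, the points of a cell at which $\ell$ is admissible form a union of at most $2^n$ polytopes, one for each choice among the alternatives in Definition 3.2. Each polytope has $O(1)$ vertices. To *settle* the cell, test every $\ell$ at all vertices of its polytopes, and begin again after any correction. Stop when all these tests pass.

**Lemma 4.2.** Let $1<r\le2$. Settling a cell with $t$ corrections takes $O(1+t)$ labels. Afterwards the predicted label is $O(h^r)$-valid at every point of the cell.

*Proof.* Each round has $O(1)$ tests. Let $\ell$ be admissible at $x$ after the last round. Then $x$ is a convex combination $\sum_i\alpha_iv^i$ of points at which $\ell$ passed. Since $g_j$ is within $\eta/2$ of an affine function,

$$\Big|g_j(x)-\sum_i\alpha_ig_j(v^i)\Big|\le\eta .$$

By Lemma 3.3, $\ell$ is $(4\nu+3)\eta$-valid at $x$. Q.E.D.

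**The corrected subdivision method**

*Step 0 (initialization).* Set $S=C^n$. No vertex of $T$ is labelled.

*Step 1 (labelling).* Divide $S$ into $2^n$ cubes. Treat each of their facets as a new panel and settle its cells. Give each unlabelled vertex in these cells its predicted label, permanently.

*Step 2 (selection).* Replace $S$ by one of the $2^n$ cubes whose boundary count in Lemma 2.4(b) is odd. If its side exceeds $h$, go to Step 1.

*Step 3 (termination).* Settle $S$ as a panel with one cell and label its remaining vertices. Return a point of a complete simplex in $S$.

**Theorem 4.3.** Let $1<r\le2$ and $f\in\mathcal F(r,M)$. The corrected subdivision method evaluates $O(h^{1-n})$ labels and returns $x$ with $\|x-f(x)\|=O(h^r)$. Hence $N(\varepsilon)=O(\varepsilon^{-(n-1)/r})$.

*Proof.* The assigned labels are proper and never change. At any time they extend to a proper labelling of $T$. So Steps 2 and 3 succeed by Lemma 2.4. The error bound follows from Lemmas 4.2 and 2.3.

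There are $O(1)$ panels of each size. By Lemmas 3.4 and 4.2, with $m=1$, the number of labels is

$$O(\log(1/h))+\sum_{K=0}^{\log_2(1/h)}O\big(2^{K(n-1)}+2^{K(n-2)}\log(1/h)\big)=O(h^{1-n}).$$

Q.E.D.

## 5. EXAMPLE

This example indicates why Theorem 4.3 stops at $r=2$. Let $n=2$ and $b=2\sqrt\varepsilon$. Suppose that along an interior segment with parameter $t\in[0,1]$,

$$g(t)=\big((t-a)^2-b^2,\ b(t-a)\big),\qquad b<a<1-b.$$

All derivatives are bounded independently of $\varepsilon$, and $\|g(t)\|>\varepsilon$ throughout. The labels read $1,3,2,1$, so for small $\delta$ the segment contributes an odd number to the count in Lemma 2.4(b). Yet the label is 1 outside an interval of length $2b$. One value of $g$ reveals $a$, whereas it takes order $\varepsilon^{-1/2}$ labels to distinguish these mappings from the constant $(1,0)$. Section 7 uses tubes with this cross-section at many scales.

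## 6. SMOOTH MAPPINGS ON A COMPACT CONVEX SET

Let $D\subset C^n$ be a known nonempty compact convex set, and let $P$ be the Euclidean projection onto it. Let $f:D\to R^n$ satisfy Rothe's condition $f(\text{bd }D)\subset D$. As in [14, Section 6], labels are those of $f\circ P$. This mapping satisfies Condition 2.1 because $P(\text{bd }C^n)\subset\text{bd }D$.

**Theorem 6.1.** Let $r>1$, and suppose that $x-f(x)$ is the restriction to $D$ of a mapping $g$ on $C^n$ with $\|g\|_r\le M$. Then a point $y\in D$ with $\|y-f(y)\|\le\varepsilon$ can be found with

$$O\big(\min\{\varepsilon^{-n/r},\ \varepsilon^{-(n-1)/\min(r,2)}\log(1/\varepsilon)\}\big)$$

labels.

*Proof.* Put $\bar g(x)=x-f(P(x))=x-P(x)+g(P(x))$. Validity now refers to $\bar g$. It has a bounded Lipschitz constant, so Lemma 2.3 applies to it. For $y=P(x)$ we have $|y-f(y)|\le|\bar g(x)|$. This is trivial for $x\in D$. Otherwise $f(y)\in D$, and we use that $P$ is nonexpansive. It therefore suffices to find a complete simplex with $O(h^r)$-valid labels.

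Call a cell of $C^n$ *inner* if it lies in $D$, and a *border cell* if it meets bd $D$. There are $O(h^{1-n})$ border cells, since the $\sqrt n\,h$-neighbourhood of bd $D$ has volume $O(h)$. On inner cells $\bar g=g$, and we use the predictors of Section 3.

Call a vertex $v$ *outer* if it lies in no inner cell. Then $P(v)$ lies in a border cell, to which we assign $v$. Give each border cell $n$ separate predictors, started in phase 2 with $U=M$. In predictions and tests at $v$, read the value $p(v)$ for the $j$-th predictor as

$$v_j-P_j(v)+p(P(v)).$$

This is a known constant plus a nonzero linear functional of $p$. For a $j$-target it is within $\eta$ of $\bar g_j(v)$. So the proof of Lemma 3.3 shows again that cuts keep all targets and that passed labels are $O(h^r)$-valid. These predictors undergo $O(h^{1-n}\log(1/h))$ corrections in all. Assigning the other vertices to inner cells and running the corrected 2-ray method gives the first bound.

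For the second bound we may assume $r\le2$, since $\|g\|_2\le n\|g\|_r$ for $r>2$. First settle every inner cell that meets a non-inner cell, as a panel with one cell, and label its unlabelled vertices permanently. Each such cell meets a border cell, so this costs $O(h^{1-n}\log(1/h))$ labels. Give outer vertices their predicted labels. All vertices of non-inner cells now have labels.

While some non-inner cell contains a complete simplex, test its outer vertices, updating the predicted labels at the first correction. If all pass, we are done. This stage also costs $O(h^{1-n}\log(1/h))$ labels.

If no such simplex remains, freeze the labels and run the subdivision procedure down to side $h$. Whenever a missing label is needed, settle an inner cell containing that vertex. This concerns $O(h^{1-n})$ cells, at $O(\log(1/h))$ labels each. The last cube contains a complete simplex. It is therefore inner, and its labels are valid by Lemma 4.2. Q.E.D.

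## 7. LOWER BOUNDS AND THE OPTIMAL NUMBER OF LABELS

We treat two cases by one construction.

(A) Here $r>0$, and an evaluation returns $f$ and its derivatives. Put $\beta=2^{n/(n-1)}$, $A_k=4$ and $\mu_k=64\beta^k$.

(B) Here $r\ge2$, and an evaluation returns $L$. Put $\beta=2^{r^*/r}$, $A_k=4\beta^{kr/2}$ and $\mu_k=64$.

In both cases

$$1<\beta\le4,\qquad A_k\mu_k=256\cdot2^{nk/(n-1)}.\tag{7.1}$$

Write $x=(x_1,x')$ and $e_1=(1,0,\dots,0)$. We work in a large cube and rescale afterwards.

**Blocks.** Let $s_k=\beta^k$, $R_0=4$ and $R_k=2R_{k-1}+3s_k$. A *block* of level $k$ is a closed cube of side $R_k$. For $k\ge1$ it has $2^n$ disjoint *children* of level $k-1$. Measured from its lower corner, they are the products of the intervals

$$[s_k,\ s_k+R_{k-1}]\quad\text{and}\quad[2s_k+R_{k-1},\ 2s_k+2R_{k-1}].$$

Blocks of level 0 are *leaves*. We use one *root* block of level $K\ge1$ and its descendants.

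All blocks have the same model $X=[0,4]^n$. For positive levels, $X$ has $2^n$ *holes*, the products of $[1,3/2]$ and $[5/2,3]$. Fix a smooth nondecreasing function $\omega$ on $[0,4]$ that is constant near $5/4$ and near $11/4$, and equals the identity at distance at least $1/20$ from both points.

For $k\ge1$, take the function $\omega(t/s_k)$ on $[0,4s_k]$. Insert an interval of constancy of length $R_{k-1}-s_k/2$ at each of $5s_k/4$ and $11s_k/4$. This length is positive, since $R_{k-1}\ge3s_{k-1}\ge3s_k/4$. Applying the resulting function in each coordinate gives a smooth mapping $\Psi_k$ of the block onto $X$. The preimages of the holes are the children, and the derivatives of order $i$ are $O(s_k^{-i})$. For a leaf, $\Psi_0$ is a translation.

Let $u=(1/10,\dots,1/10)\in R^{n-1}$. The *entrance* and *exit* of $X$ are $(0,u)$ and $(4,u)$. Those of a hole with lower corner $b$ are $b+(0,u/\beta)$ and $b+(1/2,u/\beta)$. We call these points, and their preimages in blocks, *ports*. The ports of a child are the same whether defined from its own model or from its parent's.

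An *itinerary* is a sequence $H_1,\dots,H_l$ of distinct holes. Its *links* lead from the entrance of $X$ to the entrance of $H_1$, from the exit of each $H_i$ to the entrance of $H_{i+1}$, and from the exit of $H_l$ to the exit of $X$. The last is the *closing* link. Let $Y$ be the closed Euclidean unit ball of $R^{n-1}$.

**Lemma 7.1.** There is $\rho\in(0,1/20]$ such that the links of all itineraries can be realized by finitely many smooth embeddings $\Phi:[0,1]\times Y\to X$, called *pipes*, with these properties.

(a) The pipes of one itinerary are disjoint. They meet the holes and bd $X$ only in their end discs.

(b) A pipe depends only on its own link and the preceding links.

(c) Near each end, $\gamma(t)=\Phi(t,0)$ runs straight in direction $e_1$. There $\Phi(t,y)=\gamma(t)+\rho(0,y)$ at a port of $X$, and $\Phi(t,y)=\gamma(t)+(\rho/\beta)(0,y)$ at a port of a hole.

*Proof.* Choose the central arcs $\gamma$ one after another, in the interior of $X$ minus the holes and the preceding arcs of the itinerary. This open set remains connected until the closing arc is drawn. Indeed, for $n\ge3$ a smooth arc does not disconnect a domain. For $n=2$ each non-closing arc joins two different components of the complement of the domain, and such a cross-cut does not disconnect it. No port is used twice. So the arcs can be chosen smooth, simple, disjoint and straight near their ends.

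Along each arc choose a smooth normal frame $J(t)$, equal near the ends to $(e_2,\dots,e_n)$ times $1$ or $1/\beta$, as (c) requires. This is possible because both end frames are positively oriented with $\gamma'$, and the matrices of positive determinant form a connected set. Put $\Phi(t,y)=\gamma(t)+\rho J(t)y$. There are finitely many itineraries, so one small $\rho$ serves for all. Q.E.D.

For a leaf we use the straight pipe $\Phi(t,y)=(4t,u+\rho y)$. A pipe of a block of level $k$ is the preimage of a model pipe under $\Psi_k$. It inherits the coordinates $(t,y)$.

**Routes.** A *route* is a sequence of pipes starting at the entrance of the root, each beginning at the port where the previous one ends. In each block of positive level, it uses an initial part of the pipes of one itinerary, in order. It stops at the entrance of a leaf, called *terminal*. Each port on the route carries an *offset* $a\in R^{n-1}$ with $|a|\le1/2$. The offset at the entrance of the root is 0.

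We associate a mapping $G$ with each route. Fix a smooth $\chi:R^{n-1}\to[0,1]$, equal to 1 for $|v|\le1/2$ and to 0 for $|v|\ge1$. Fix a smooth $\kappa:R\to[0,1]$, equal to 0 for $t\le1/3$ and to 1 for $t\ge2/3$. Put

$$W(y;A,\mu,a)=\chi(v)\,\big(A^2|v|^2-2,\ Av\big),\qquad v=\mu(y-a).\tag{7.2}$$

A port of a block of level $k$, with offset $a$, has parameters $(A_k,\mu_k,a)$. Along a pipe, combine the parameters of its initial and final ports with weights $1-\kappa(t)$ and $\kappa(t)$. On the pipes of the route set $G=e_1+W$. On the straight pipe of the terminal leaf set $G=e_1+(1-\kappa(t))W$, with the parameters of its entrance. Elsewhere in the root set $G=e_1$.

Let $R=R_K$, and place the root in $[-2R,2R]^n$ with its entrance at the origin. Set $G=e_1$ at points outside the root with $x_1>0$. For $x_1\le0$ let

$$y=\frac{x'}{\rho s_K},\quad v=\mu_Ky,\quad V=e_1+W(y;A_K,\mu_K,0),$$

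and let $\kappa_1=\kappa(-x_1/s_K)$ and $\kappa_2=\kappa(-x_1/s_K-1)$. Define there

$$G=\Big((1-\kappa_2)V_1-\kappa_2,\ \ V'+\kappa_1\frac{v}{\sqrt{1+|v|^2}}\Big).\tag{7.3}$$

**Lemma 7.2.** There are positive constants $c_2,c_3$, independent of $K$ and of the route, with the following property. The mapping

$$g(x)=c_2(2R)^{-r}G(2Rx),\qquad x\in C^n,$$

is smooth, satisfies Condition 2.1, and has $\|g\|_r\le\min(M,1)$. Moreover $\|g(x)\|\ge c_3R^{-r}$ unless $2Rx$ is in the terminal leaf.

*Proof.* *Smoothness.* Since $W=0$ for $|y|\ge3/4$, $G$ is smooth across the sides of the pipes. Consider a port of a block of level $k$ with lower corner $z$. By Lemma 7.1(c) and the choice of $\omega$, on both sides of the port we have $x'=z'+s_k(u+\rho y)$. The parameters are constant and equal on both sides. So $G$ is smooth there. At the entrance of the root the same holds by (7.3).

*Boundary condition.* On $x_1=\pm2R$ we have $G_1=\pm1$. For $x_1\le0$, $G'$ is a nonnegative multiple of $x'$. On the rest of the boundary $G'=0$.

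*Size.* Consider $e_1+W$. If $|v|\ge1/2$, its first component is at least 1, because $A\ge4$. If $|v|\le1/2$, it equals $(|z|^2-1,z)$ with $z=Av$. Then either $|z|\ge1/2$ or the first component is at most $-3/4$.

For $|v|\le1/2$, formula (7.3) preserves the alternative $|G'|\ge1/2$ or $G_1\le-3/4$. For $|v|\ge1/2$ in (7.3), either $\kappa_2=0$ and $G_1\ge1$, or $\kappa_1=1$ and $|G'|\ge1/\sqrt5$. Hence $|G|\ge1/3$ outside the terminal leaf.

*Derivatives.* The level of a point is that of the smallest block containing it, or $K$ if it is outside the root. In a pipe of level $k$, the derivatives of $v$ with respect to $(t,y)$ are $O(\mu_k)$, and those of $A$ are $O(A_k)$. The function $W$ is a quadratic polynomial in $A$ whose coefficients are fixed, smooth, compactly supported functions of $v$. There are finitely many model pipes. By the chain rule,

$$|\partial^\alpha G|=O\big(A_k^2(\mu_k/s_k)^i\big),\qquad|\alpha|=i\le m+1,\tag{7.4}$$

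at points of level $k$. The same estimate holds for (7.3) with $k=K$.

In case (A), the bound (7.4) is $O(1)$. So the derivatives of order $m$ have bounded $(r-m)$-Hölder constants.

In case (B), the bound is $O(s_k^{r-i})$. Let $x$ have level $k$, let $z$ have level at most $k$, and put $t=\|x-z\|$. If $t\ge s_k/\beta$, then for $|\alpha|=m$,

$$|\partial^\alpha G(x)-\partial^\alpha G(z)|=O(s_k^{r-m})=O(t^{r-m}).$$

If $t<s_k/\beta$, all points of the segment $[x,z]$ have level at least $k-1$. Indeed, $x$ lies in no block of level $k-1$, and the children of such a block are at distance $s_{k-1}$ from its complement. Since $r\le m+1$, the difference is then $O(s_k^{r-m-1}t)=O(t^{r-m})$.

In both cases the derivatives of order $i\le m$ are $O(R^{r-i})$. Thus $\|g\|_r=O(c_2)$, and we choose $c_2$ small. Q.E.D.

The *core* of a pipe is the set where $|y-a|\le4/(A\mu)$, with the parameters taken at $t$. By (7.2), $G_1\ge1$ at a point of the pipe outside the core. In case (A), $W$ even vanishes near such a point.

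**Lemma 7.3.** Let $Z$ be a finite set. Consider consecutive pipes of positive levels such that each pipe of level $k$ contains fewer than $2^{nk}$ points of $Z$. The offsets at their ports can be chosen so that no core meets $Z$.

*Proof.* Give the ball of offsets the uniform probability measure. By (7.1), the core of a pipe of level $k$ has radius at most $w=2^{-n(k-1)/(n-1)}/64$ in the coordinate $y$. At any given point of the pipe, one of the two end offsets has weight at least $1/2$. If the other is fixed, the core contains the point only when this offset lies in a certain ball of radius $2w$. This has probability at most $(4w)^{n-1}$. Hence the closed set of *bad* pairs of offsets, for which the core meets $Z$, has measure at most

$$2^{nk}(4w)^{n-1}=2^{4-3n}\le1/4.$$

Let $O_0$ be the whole ball. Let $O_i$ be the set of offsets $b$ such that $(a,b)$ is not bad for the $i$-th pipe for some $a\in O_{i-1}$. These sets are relatively open. Every pair with $a\in O_{i-1}$ and $b\notin O_i$ is bad. So if $O_{i-1}$ has measure at least $1/2$, so has $O_i$. The last set is therefore nonempty, and we choose the offsets backwards. Q.E.D.

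**Lemma 7.4.** In either case (A) or (B), suppose $\varepsilon<c_3R_K^{-r}$. Then every deterministic algorithm that attains accuracy $\varepsilon$ on $\mathcal F(r,M)$ makes at least $2^{nK}-1$ evaluations for some $f$.

*Proof.* We answer the evaluations while extending a route. We identify $x\in C^n$ with $2Rx$, and treat the output as one more evaluation. Suppose that fewer than $2^{nK}$ points are asked in all.

Let $Z$ be the set of points answered so far. Call a block of level $k$ *free* if it contains fewer than $2^{nk}$ points of $Z$. The root is always free. A free block of positive level has a free child, and a free leaf misses $Z$. We maintain three properties.

(i) The terminal leaf and all its ancestors are free.

(ii) No child of these ancestors that the route has already left is free.

(iii) The mapping of the current route agrees with all answers given.

Initially, take a route descending directly to any leaf, with zero offsets.

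Let $x$ be the next point asked. If (i) still holds for $Z\cup\{x\}$, answer from the current mapping. Otherwise let $B$ be the largest block containing the terminal leaf that is not free for $Z\cup\{x\}$. Its parent is free for this set, and so has a free child $B'\neq B$. By (ii), the route has never entered $B'$. Choose a descending chain of blocks free for $Z\cup\{x\}$, from $B'$ to a leaf.

Extend the route across the old terminal leaf and along closing pipes to the exit of $B$. Continue to the entrance of $B'$, and descend the chain to the new terminal leaf. Neither terminal leaf meets $Z$, so the changes in these leaves affect no answer and impose no constraint on offsets. Every other new pipe belongs to a block that is free for $Z$. By Lemma 7.3 we can choose the new offsets so that the cores of these pipes miss $Z$.

At a point of $Z$ in a new pipe, the old mapping was $e_1$ in a neighbourhood. In case (A) this remains so. In case (B) we still have $G_1\ge1$ there, so the label remains 1. The other answers are unaffected. Now answer $x$ from the new mapping. Properties (i)–(iii) hold again.

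At the end, (i) places the output outside the terminal leaf. By (iii) and Lemma 7.2, the algorithm fails on the mapping of the final route. Q.E.D.

**Theorem 7.5.** Fix $n\ge2$ and $r,M>0$, and let $r^*=2n/(n-1)$. As $\varepsilon\to0$, the deterministic label complexity $N(\varepsilon)$ of $\mathcal F(r,M)$ satisfies (1.1) for $r\ne r^*$. For $r=r^*$,

$$N(\varepsilon)=\Omega\big(\varepsilon^{-(n-1)/2}/\log^n(1/\varepsilon)\big)\quad\text{and}\quad N(\varepsilon)=O(\varepsilon^{-(n-1)/2}).$$

For $r\le2$, the lower bound holds even for deterministic algorithms that evaluate $f$ and its derivatives.

*Proof.* The upper bounds follow from (2.1), Theorems 4.1 and 4.3, and the inclusion $\mathcal F(r,M)\subset\mathcal F(2,nM)$ for $r\ge2$.

For the lower bounds take the largest $K$ with $\varepsilon<c_3R_K^{-r}$. Since $R_{K+1}\le6R_K$, we have $R_K\asymp\varepsilon^{-1/r}$. On the other hand,

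$$R_K=4\cdot2^K+3\sum_{k=1}^K2^{K-k}\beta^k\asymp
\begin{cases}\beta^K&\text{if }\beta>2,\\ K2^K&\text{if }\beta=2,\\ 2^K&\text{if }\beta<2.\end{cases}$$

Lemma 7.4 gives the lower bound $2^{nK}-1$, which we evaluate in each case.

- In case (A), $\beta>2$ and $2^{nK}=\beta^{K(n-1)}\asymp\varepsilon^{-(n-1)/r}$.
- In case (B) with $r<r^*$, $\beta>2$ and $2^{nK}=\beta^{K(n-1)r/2}\asymp\varepsilon^{-(n-1)/2}$.
- In case (B) with $r=r^*$, $\beta=2$ and $2^{nK}\asymp(\varepsilon^{-1/r}/\log(1/\varepsilon))^n$, where $n/r=(n-1)/2$.
- In case (B) with $r>r^*$, $\beta<2$ and $2^{nK}\asymp\varepsilon^{-n/r}$.

Q.E.D.

**Remark 7.6.** With values of $f$, standard interpolation gives polynomials within $O(h^r)$ of $g$ on a cell from $O(1)$ evaluations. Their predicted labels are $O(h^r)$-valid, and the subdivision procedure reads labels in $O(h^{1-n})$ cells. So $O(\varepsilon^{-(n-1)/r})$ values suffice for every $r$. By Theorem 7.5, the integer labels $L$ attain the same order as function values exactly when $r\le2$.

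**Remark 7.7.** For $r>1$, the mappings of Lemma 7.2 satisfy $|\partial g_j/\partial x_j|\le1$. Hence $f_j$ is nondecreasing in $x_j$, and Condition 2.1 gives $f(C^n)\subset C^n$. The lower bounds therefore hold already for self-mappings of the cube. In particular, the exponent of $1/\varepsilon$ in Theorem 6.1 cannot be lowered for $D=C^n$.
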